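# On Semidefinite Approximations to the Cone of Nonnegative Forms

Claude

*Autonomous unpublished manuscript*

Witzgall derived a duality theorem for general convex cones from that of linear programming by exhausting the cones with polyhedral ones. We bound the size of such approximations for the cone of nonnegative forms of even degree at least four, allowing arbitrary projections of semidefinite systems. In $n>60$ variables, a system of $s$ matrix inequalities of order $b$ that reaches accuracy $\varepsilon$ satisfies $sb^5\ge (n^C\varepsilon)^{-(n-60)/4}$, with $C$ absolute. For fixed $n$ and fixed degree, $O(\varepsilon^{-(n-1)/4})$ inequalities of bounded order suffice. The exponent of $1/\varepsilon$ is therefore $n/4+O(1)$ when the order is bounded, and at least $(n-60)/20$ without that restriction. The lower bound also holds for the cone of separable matrices on $\mathbb C^n\otimes\mathbb C^n$.

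Key words: Convex cones; duality; nonnegative forms; polarity; semidefinite programming; separable matrices; sums of squares.

## 1. Introduction

Consider a finite-dimensional space of continuous real functions on a compact set $S$, containing the constants. Let $K$ be the cone of its nonnegative members. If $K^p$ denotes the negative polar, then $-K^p$ is generated by the point evaluations. We study two cases.

- $K=P_{n,2d}$ with $d\ge2$. Here $S$ is the unit sphere of $\mathbb R^n$, and the functions are the forms of degree $2d$.
- $K=W_n$. Here $S$ is the product of two unit spheres of $\mathbb C^n$, and the functions are the Hermitian forms in $u\otimes u'$. The cone $-K^p$ consists of the *separable* matrices.

The manifolds $p+\mathbb R\cdot1$ and $\{\ell\mid \ell(1)=1\}$ have *orthogonal solutions* with respect to $K$, in the sense of Witzgall [1]. They are the function $p-\min p$ and the evaluation at a minimizer of $p$. Witzgall obtains orthogonal solutions in general as limits of solutions for polyhedral subcones of $K$. This raises the question of how large a tractable subcone must be if it is to come close to $K$.

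Put $\|p\|=\max_S|p|$. We call a cone $K'$ an *$\varepsilon$-approximation* of $K$ if

$$\{\,p+\varepsilon\|p\| \mid p\in K\,\}\subseteq K'\subseteq K. \tag{1}$$

Such a cone certifies the minimum of every $p$ to within $\varepsilon(\max p-\min p)$. A cone has *size* $(s,b)$ if it is a linear image of a linear section of $(\mathbb S^b_+)^s$, where $\mathbb S_+^b$ is the cone of real positive semidefinite matrices of order $b$. Linear programs have $b=1$, and second-order cone programs can be written with $b=2$.

For the circular cone, Ben-Tal and Nemirovski [2] found polyhedral approximations whose size grows only like $\log(1/\varepsilon)$. For the cones above, exact representations are excluded by results of Scheiderer [3] and Fawzi [4]:

**THEOREM S:** *If $n\ge4$, neither $P_{n,2d}$ nor $W_n$ has finite size.*

This theorem supplies no rate. It leaves open whether a size polynomial in $\log(1/\varepsilon)$ is possible. The best upper bound we know of for $P_{n,2d}$ is $O(\varepsilon^{-(n-1)/2})$. It is reached by a net on the sphere, and also by the sum-of-squares hierarchy as analyzed by Fang and Fawzi [5].

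There are strong lower bounds for semidefinite programs when the dimension grows, beginning with Lee, Raghavendra and Steurer [6]; see also [7, 8, 9], and [10] for blocks of restricted order. To our knowledge, no rate of growth in $1/\varepsilon$ has been established for either cone at fixed $n$.

We show that for $n>60$ the size is at least a power of $1/\varepsilon$, with an exponent proportional to $n$. For blocks of bounded order we find the leading coefficient of this exponent.

## 2. Propositions

Throughout, $0<\varepsilon\le1$. The main result is the lower bound.

**THEOREM L:** *There is an absolute constant $C$ with the following property. If $n>60$, and $P_{n,2d}$ or $W_n$ has an $\varepsilon$-approximation of size $(s,b)$, then*

$$s\,b^5\ \ge\ (n^C\varepsilon)^{-(n-60)/4}.$$

*The same bound holds for every cone of size $(s,b)$ that contains $-K^p$ and whose members are nonnegative on the left-hand set in (1).*

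The second assertion covers outer relaxations of the cone of separable matrices. No symmetry or regularity of the semidefinite system is assumed.

**THEOREM U:** *For all $n\ge 2$ and $d\ge2$, the cone $P_{n,2d}$ has an $\varepsilon$-approximation of size $(s,b)$ with*

$$s\le C(n,d)\,\varepsilon^{-(n-1)/4},\qquad b=\binom{n+d-1}{d}.$$

Fix $n>60$, $d$, and any $b\ge\binom{n+d-1}{d}$. As $\varepsilon\to0$, the least number of blocks for $P_{n,2d}$ then lies between constant multiples of $\varepsilon^{-(n-60)/4}$ and $\varepsilon^{-(n-1)/4}$.

For unrestricted $b$, we determine the logarithm of the size up to a constant factor, uniformly in $n$ and $\varepsilon$.

**THEOREM E:** *There is an absolute constant $C$ such that, for $n>60$ and $\varepsilon\le n^{-C}$, the least value of $\log(sb)$ over all $\varepsilon$-approximations of $P_{n,2d}$ lies between two positive multiples of $n\log(1/\varepsilon)$. The multiples depend only on $d$. The same holds for $W_n$ with absolute multiples.*

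We do not settle the cases $n\le60$. For unrestricted $b$, the coefficient of $n$ in the exponent for $P_{n,2d}$ is located only between $1/20$ and $1/4$.

The lower bound exploits the failure of uniqueness for orthogonal solutions. We use forms that vanish along whole subspaces, so that each form is orthogonal to many evaluations and each evaluation to many forms. Averaging over these partners turns an arbitrary semidefinite system into a smooth one. Smooth systems obey an inequality that does not depend on their size, and we prove that inequality first.

## 3. Smooth Factorizations

We write $\langle X,Y\rangle=\operatorname{tr}XY$, and $\preceq$ for the semidefinite order. The norm of a matrix is its Hilbert–Schmidt norm unless marked otherwise. The letters $C,c$ denote positive constants that may change from line to line.

For $w=(\xi,\chi)\in\mathbb R^3\times\mathbb R^3$, with indices modulo 3, let

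$$M(w)=2\sum_i\xi_i^2\chi_i^2+\sum_i\xi_i^2\chi_{i+1}^2-\Big(\sum_i\xi_i\chi_i\Big)^2. \tag{2}$$

This quartic form is nonnegative, as shown by Choi and Lam [11]. We need a quantitative version of the fact that it dominates no nonzero square.

**LEMMA 1:** *Let $q$ be a sum of squares of polynomials of degree at most two, and let $0<\rho\le1$. If $q\le M+\rho$ on the unit ball, then $q\le C\rho^c$ there.*

**PROOF:** First suppose that $f^2\le M$ on the unit ball, with $\deg f\le2$. Then $f$ is a quadratic form, and the inequality holds everywhere. The form $M$ vanishes when $\xi=0$, when $\chi=0$, and at the pairs of unit vectors $(e_{i+1},e_i)$. Hence

$$f=\sum\alpha_i\xi_i\chi_i+\sum\beta_i\xi_i\chi_{i+1}.$$

Also $M(\xi,\xi)=0$ for every sign vector $\xi$, which forces all $\beta_i=0$ and $\sum\alpha_i=0$. At $\xi=(r,1,0)$, $\chi=(1,r,0)$ we have $M=r^4$ and $f=(\alpha_1+\alpha_2)r$. Thus $\alpha_3=0$, and by cyclic symmetry $f=0$.

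Let $\Psi(\rho)$ be the supremum of $\max q$, over the unit ball, for all $q$ as in the statement. The sums of squares of degree at most four form a closed cone. Compactness and the preceding paragraph give $\Psi(\rho)\to0$ as $\rho\to0$. Since $\Psi$ is bounded and semialgebraic, $\Psi(\rho)\le C\rho^c$. —

The next lemma is a quantitative counterpart of the Taylor expansion argument in [3]. Its constants are independent of the order of the matrices because both factors are smooth.

**LEMMA 2:** *Let $0<\delta\le1$. Let $G,H$ be smooth maps from the unit ball of $\mathbb R^6$ into positive semidefinite matrices of any order. Suppose there are constant matrices $\bar G,\bar H$ such that*

$$\pm\partial^\gamma G\preceq\bar G,\qquad \pm\partial^\gamma H\preceq\bar H\quad(0\le|\gamma|\le4),\qquad \langle\bar G,\bar H\rangle\le C_0 .$$

*Suppose also that*

$$\langle G(w),H(w')\rangle\le M(w-w')+\delta^8 \tag{3}$$

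*for all $w,w'$ in the ball. Then $\langle G(0),H(w)\rangle\le C\delta^{4+c}$ for $|w|\le\delta$, where $c$ is absolute and $C$ depends only on $C_0$.*

**PROOF:** We may assume that $\delta$ is small. After compressing to the range of $\bar H$, we may assume that $\bar H$ is invertible. Put $H_*=H(0)+3\delta\bar H$. For $|w|\le\delta$,

$$0\preceq H_*-H(w)\preceq6\delta\bar H.$$

Write

$$H(w)=H(w)H_*^{-1}H(w)+R(w). \tag{4}$$

The matrix $X=H_*^{-1/2}H(w)H_*^{-1/2}$ lies between $0$ and $I$. Therefore $X-X^2$ is positive semidefinite and is bounded by both $X$ and $I-X$. This gives

$$0\preceq R(w)\preceq H(w),\qquad R(w)\preceq6\delta\bar H .$$

*The second term of (4).* Fix $w$ and let $\psi(r)=\langle G((1-r)w),R(w)\rangle$ for $0\le r\le1$. Then

$$|\psi^{(4)}|\le C\delta^4\langle\bar G,R(w)\rangle\le C\delta^5 .$$

By (3), $0\le\psi\le C\delta^8$ on $[0,\delta]$. The cubic Taylor polynomial of $\psi$ at $0$ is thus bounded by $C\delta^8$ on $[0,\delta]$, and hence by $C\delta^5$ on $[0,1]$. It follows that

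$$\langle G(0),R(w)\rangle=\psi(1)\le C\delta^5.$$

*The first term of (4).* Its product with $G(0)$ is $\|f(w)\|^2$, where $f(w)=G(0)^{1/2}H(w)H_*^{-1/2}$. By (3), $\|f(w)\|^2\le M(w)+\delta^8$ for $|w|\le\delta$. Each derivative $\partial^\gamma H$ with $|\gamma|\le 4$ has the form $\bar H^{1/2}Y\bar H^{1/2}$ with $\|Y\|_{\rm op}\le1$. Hence

$$\|\partial^\gamma f\|\le\|G(0)^{1/2}\bar H^{1/2}\|\;\|\bar H^{1/2}H_*^{-1/2}\|_{\rm op}\le C\delta^{-1/2}.$$

The quadratic Taylor polynomial $f_2$ of $f$ at $0$ therefore differs from $f$ by at most $C\delta^{5/2}$ on $|w|\le\delta$. So the sum of squares $q(t)=\delta^{-4}\|f_2(\delta t)\|^2$ differs from $\delta^{-4}\|f(\delta t)\|^2$ by at most $C\delta^{1/2}$ on the unit ball. In particular, $q\le M+C\delta^{1/2}$ there. Lemma 1 now yields $\|f(w)\|^2\le C\delta^{4+c}$ for $|w|\le\delta$. —

## 4. Proof of the Lower Bound

Theorem L will follow from a statement about one kernel. Let

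$$\mathcal U=[0,1]^k\times[0,1]^6,\qquad \mathcal V=[0,1]^{6\times k}\times[-1,k+2]^6,$$

both with Lebesgue measure. For $u=(x,y)\in\mathcal U$ and $v=(a,z)\in\mathcal V$, put $t(u,v)=y+ax-z$. The columns of $a$ are $a_1,\dots,a_k$.

**THEOREM K:** *Let $k>50$ and $\eta>0$. Suppose that Borel maps $A_i:\mathcal U\to\mathbb S^b_+$ and $B_i:\mathcal V\to\mathbb S^b_+$ satisfy*

$$M(t(u,v))\le\sum_{i=1}^s\langle A_i(u),B_i(v)\rangle\le M(t(u,v))+\eta \tag{5}$$

*for all $u,v$. Then $sb^5\ge(k^C\eta)^{-(k-50)/4}$, with $C$ absolute.*

**PROOF:** Write $X\lesssim Y$ if $X\le k^CY$ for an absolute $C$. Let $c_0>0$ be the mean of $M$ over the unit ball. Let $\delta$ be a fixed negative power of $k$, specified in Step 4 independently of all other choices. Define $\Lambda$ by

$$6\eta\Lambda^4=\delta^8 .$$

It suffices to prove $sb^5\gtrsim\Lambda^{k-50}$. We may assume $\Lambda\ge1$ and $s\le\Lambda^k$.

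Define the *mass* of a nonnegative kernel $\Phi$ on $\mathcal U\times\mathcal V$ by

$$\mathfrak m(\Phi)=(\Lambda/\delta)^4\ \operatorname*{mean}_{|w|\le\delta/\Lambda}\ \int\Phi\big((x,y),(a,y+ax+w)\big)\,dx\,dy\,da .$$

Substituting $z$ for $w$ shows that

$$\mathfrak m(\Phi)\lesssim\Lambda^{10}\iint\Phi\,du\,dv. \tag{6}$$

The sum in (5) has mass at least $c_0$. We shall bound this mass from above.

*Step 1. Normalization.* For each $i$, compress both factors to the span of the ranges of the $B_i(v)$. Then compress both to the span of the ranges of the new $A_i(u)$. The inner products are unchanged, and both factors are now bounded. Pad them with zeros to order $b$ and add small multiples of $I$. Then (5) holds with $2\eta$ in place of $\eta$, and $\int A_i$ is invertible.

Applying a congruence to $A_i$ and the contragredient one to $B_i$, we arrange that $\int A_i=I$. Thus $\int\operatorname{tr}A_i=b$. The numbers

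$$\kappa_i=\int\operatorname{tr}B_i=\iint\langle A_i,B_i\rangle$$

satisfy $\sum\kappa_i\lesssim1$.

Let $T\ge1$ and $P=\lceil\log_2(sT)\rceil$. Define

$$U_{i0}=\{\operatorname{tr}A_i\le b\},\qquad U_{ip}=\{2^{p-1}b<\operatorname{tr}A_i\le2^pb\}\quad(1\le p\le P),$$

$$V_{ip}=\{\operatorname{tr}B_i\le2^{-p}T\}\quad(0\le p\le P).$$

We have $\sum_p2^p|U_{ip}|\le3$. By Markov's inequality, the complement of $\bigcup_pU_{ip}\times V_{ip}$ has measure at most $2^{-P}|\mathcal V|+3\kappa_i/T$. Discard the $i$th term of (5) on this complement. Since that term is $\lesssim1$, the discarded parts have total integral $\lesssim1/T$. By (6), we can choose $T=k^C\Lambda^{10}$ so that their total mass is at most $c_0/4$.

What remains is a sum of at most $J=s(P+1)\lesssim s\Lambda$ *pieces*

$$(A,B)=(A_i1_{U_{ip}},\,B_i1_{V_{ip}}).$$

Extend them by zero to all $y,z\in\mathbb R^6$. Their inner products sum to at most $M(t)+2\eta$ everywhere. For each piece put

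$$\mu=\int\operatorname{tr}A\int\operatorname{tr}B,\qquad \alpha=\|\operatorname{tr}A\|_{L^2},\qquad \beta=\|\operatorname{tr}B\|_{L^2},\qquad \zeta=\Lambda^{6-k/2}\alpha\beta .$$

Pieces with $\mu=0$ have no mass and are dropped. Since $\operatorname{tr}A\operatorname{tr}B\le bT$, we have $\alpha\beta\le(bT\mu)^{1/2}$. Summing over the pieces and using the Cauchy–Schwarz inequality gives

$$\sum\mu\lesssim b,\qquad Z:=\sum\zeta\lesssim\Lambda^{11-k/2}\,b\,J^{1/2}. \tag{7}$$

*Step 2. Averaging.* This step uses the classical smoothing property of Radon transforms; compare its use in communication complexity by Klartag and Regev [12].

Call $j$ a *level* if $7\le j\le k-7$. At level $j$ we hold

$$\theta=(a_1,\dots,a_j,\ x_{j+1},\dots,x_k)$$

fixed. For each piece define

$$G(w)=\int A\Big(x,\ w-\sum_{i\le j}a_ix_i\Big)\,dx_1\cdots dx_j,$$

$$H(w')=\int B\Big(a,\ w'+\sum_{i>j}a_ix_i\Big)\,da_{j+1}\cdots da_k .$$

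For the arguments occurring here, $t=w-w'$. The two integrations are independent averages, so

$$\sum_{\text{pieces}}\langle G(w),H(w')\rangle\le M(w-w')+2\eta\qquad(w,w'\in\mathbb R^6). \tag{8}$$

Let a hat denote the Fourier transform in the last six variables, with kernel $\exp(-2\pi\mathrm i\lambda\cdot w)$. Put

$$e(\theta)=\int_{|\lambda|_\infty\ge\Lambda}\|\hat G(\lambda)\|\,d\lambda,\qquad e'(\theta)=\int_{|\lambda|_\infty\ge\Lambda}\|\hat H(\lambda)\|\,d\lambda .$$

We claim that

$$\|e\|_{L^2}\le C\alpha_j,\qquad \|e'\|_{L^2}\le C\beta_j, \tag{9}$$

where $\alpha_j=\Lambda^{(6-j)/2}\alpha$ and $\beta_j=\Lambda^{(6-k+j)/2}\beta$. Note that $\alpha_j\beta_j=\zeta$ at every level.

Indeed,

$$\hat G(\lambda)=\int\hat A(x,\lambda)\exp\Big(-2\pi\mathrm i\sum_{i\le j}(\lambda\cdot a_i)x_i\Big)dx_1\cdots dx_j .$$

Choose $l$ with $|\lambda_l|=|\lambda|_\infty$, and integrate first over the $l$th entries of $a_1,\dots,a_j$. Plancherel's theorem gives

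$$\int\|\hat G(\lambda)\|^2d\theta\le|\lambda|_\infty^{-j}\int\|\hat A(x,\lambda)\|^2dx .$$

For $\hat H$, use Jensen's inequality to take the other five rows of $a_{j+1},\dots,a_k$ outside the square. Integrating over $x_{j+1},\dots,x_k$ and applying Plancherel's theorem in row $l$ gives

$$\int\|\hat H(\lambda)\|^2d\theta\le|\lambda|_\infty^{-(k-j)}\int\|\hat B(a,\lambda)\|^2da .$$

Now apply the inequalities of Minkowski and Cauchy–Schwarz in $\lambda$. For $j\ge7$,

$$\int_{|\lambda|_\infty\ge\Lambda}|\lambda|_\infty^{-j}d\lambda\le C\Lambda^{6-j}.$$

Together with $\|A\|\le\operatorname{tr}A$ and $\|B\|\le\operatorname{tr}B$, this proves (9).

*Step 3. Choice of a level.* For each piece let

$$g(x)=\int\operatorname{tr}A\,dy,\qquad h(a)=\int\operatorname{tr}B\,dz,$$

$$g_j=\int g\,dx_1\cdots dx_j,\qquad h_j=\int h\,da_{j+1}\cdots da_k .$$

At level $j$ we have $g_j=\int\operatorname{tr}G\,dw$, $h_j=\int\operatorname{tr}H\,dw$, and $\int g_jh_j\,d\theta=\mu$. Put

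$$\rho_j=\frac{g_j\beta_j}{h_j\alpha_j}.$$

Given $L\ge1$, call the piece *balanced* at level $j$ if $g_j,h_j>0$ and $1/L\le\rho_j\le L$. This condition depends on $(x,a)$ only through $\theta$.

Let $\nu$ be the measure $g(x)h(a)\,dx\,da$. All $g_j,h_j$ are positive $\nu$-almost everywhere. If the piece is balanced at no level, one of three cases occurs.

(i) $\rho_7>L$. On this set $h_7<g_7\beta_7/(L\alpha_7)$. Since $\|g_7\|_{L^2}^2\le\alpha^2=\Lambda\alpha_7^2$, its $\nu$-measure is at most $\Lambda\zeta/L$.

(ii) $\rho_{k-7}<1/L$. Since $\|h_{k-7}\|_{L^2}^2\lesssim\beta^2=\Lambda\beta_{k-7}^2$, its $\nu$-measure is likewise $\lesssim\Lambda\zeta/L$.

(iii) $\rho_{j+1}/\rho_j>L^2$ for two consecutive levels. Here

$$\int\frac{\rho_{j+1}}{\rho_j}\,d\nu=\Lambda\int g\,\frac{g_{j+1}}{g_j}\,dx\int h\,\frac{h_j}{h_{j+1}}\,da\le\Lambda\mu .$$

So the $\nu$-measure of this set is at most $k\Lambda\mu/L^2$.

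Use $\langle A,B\rangle\le\operatorname{tr}A\operatorname{tr}B$ together with (6) and (7). The total mass of the pieces, each restricted to the set where it is never balanced, is

$$\lesssim\Lambda^{11}\big(b/L^2+Z/L\big).$$

Choose $L^2=k^Cb\Lambda^{11}$ with $C$ large. This mass is then at most

$$c_0/4+k^CLZ. \tag{10}$$

*Step 4. The balanced pieces.* Fix a level $j$, and let $\sum'$ run over the pieces that are balanced at $\theta$. Substitute $w_0=y+\sum_{i\le j}a_ix_i$. The mass of the balanced parts becomes

$$\int d\theta\int_{[0,k+1]^6}dw_0\ (\Lambda/\delta)^4\operatorname*{mean}_{|w|\le\delta/\Lambda}{\sum}'\langle G(w_0),H(w_0+w)\rangle. \tag{11}$$

By (8), the integrand is bounded by an absolute constant.

Fix a real even Schwartz function $\varphi$ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on $[-1,1]^6$. Let $\omega(w)=(1+|w|)^{-11}$. Write $\varphi_\Lambda(w)=\Lambda^6\varphi(\Lambda w)$, and define $\omega_\Lambda$ in the same way. For almost every $\theta$, all the numbers $e,e'$ are finite. Put

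$$G^+=G*\varphi_\Lambda+eI,\qquad H^+=H*\varphi_\Lambda+e'I .$$

Fourier inversion shows that almost everywhere

$$G\preceq G^+\preceq G+2eI,\qquad H\preceq H^+\preceq H+2e'I. \tag{12}$$

Thus $G^+,H^+$ are smooth and positive semidefinite. Given $w_0$, set

$$\bar G=C\,(G*\omega_\Lambda)(w_0)+eI,\qquad \bar H=C\,(H*\omega_\Lambda)(w_0)+e'I .$$

Here $C$ is chosen so that $|\partial^\gamma\varphi(w+w')|\le C\omega(w)$ for $|w'|\le1$ and $|\gamma|\le4$. Because $G,H\succeq0$, on the ball $|w-w_0|\le1/\Lambda$ we have

$$\pm\Lambda^{-|\gamma|}\partial^\gamma G^+\preceq\bar G,\qquad \pm\Lambda^{-|\gamma|}\partial^\gamma H^+\preceq\bar H .$$

Define

$$E(\theta,w_0)={\sum}'\big(e\operatorname{tr}\bar H+e'\operatorname{tr}\bar G\big).$$

By (8), (12) and continuity, for $w,w'$ in that ball,

$${\sum}'\langle G^+(w),H^+(w')\rangle\le M(w-w')+2\eta+2E .$$

Since $\omega$ has finite fourth moments, (8) also gives

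$${\sum}'\langle\bar G,\bar H\rangle\le C\Lambda^{-4}+E.$$

Suppose $E\le2\eta$. Form the direct sums, over the balanced pieces, of the maps

$$w\mapsto\Lambda^2G^+(w_0+w/\Lambda),\qquad w\mapsto\Lambda^2H^+(w_0+w/\Lambda).$$

As $6\eta\Lambda^4=\delta^8$, these direct sums satisfy the hypotheses of Lemma 2 with an absolute $C_0$. By that lemma and (12), the integrand of (11) is at most $C\delta^c$ almost everywhere on $\{E\le2\eta\}$. Over all levels, these sets contribute at most $Ck^7\delta^c$. We fix $\delta$ as a power of $k$ so that this is at most $c_0/4$.

It remains to measure the set $\{E>2\eta\}$. Where a piece is balanced, $h_j^2\le L(\beta_j/\alpha_j)g_jh_j$. Hence (9) gives

$$\int_{\rm balanced}e\,h_j\,d\theta\le C\alpha_j\big(L\mu\beta_j/\alpha_j\big)^{1/2}=C(L\mu\zeta)^{1/2}.$$

The same bound holds for $e'g_j$, and $\int ee'\,d\theta\le C\zeta$. Moreover, on $[0,k+1]^6$,

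$$\int\operatorname{tr}\bar H\,dw_0\lesssim h_j+be',\qquad \int\operatorname{tr}\bar G\,dw_0\lesssim g_j+be .$$

Summing over the pieces and using (7), we obtain

$$\iint E\,d\theta\,dw_0\lesssim(LbZ)^{1/2}+bZ .$$

Since $1/\eta\lesssim\Lambda^4$, Markov's inequality bounds the remaining contribution to (11), summed over all levels, by

$$k^C\Lambda^4\big((LbZ)^{1/2}+bZ\big). \tag{13}$$

*Step 5. Conclusion.* Put $Y=\Lambda^8LbZ$. The total mass is at least $c_0$. Steps 1, 3 and 4, with (10) and (13), therefore give

$$c_0\le\tfrac34c_0+k^C\big(Y+Y^{1/2}\big).$$

Hence $Y\gtrsim1$. On the other hand, (7) and the choice of $L$ give

$$Y^2\lesssim\Lambda^{16}\cdot b\Lambda^{11}\cdot b^2\cdot\Lambda^{22-k}b^2J\lesssim\Lambda^{50-k}\,s\,b^5 .$$

This proves Theorem K. —

**PROOF OF THEOREM L:** We use the factorization argument of Gouveia, Parrilo and Thomas [13]. Let

$$K'=\pi\big(N\cap(\mathbb S^b_+)^s\big),$$

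with $N$ a subspace and $\pi$ linear. Restrict the blocks to the ranges of a relative interior point of this section. The restricted subspace $N$ then contains a point that is definite in every block. Consequently, every linear functional nonnegative on the section agrees on $N$ with $\sum_i\langle A_i,\cdot\rangle$ for some $A_i\succeq0$.

Given a functional $\ell$ nonnegative on $K'$, choose such matrices $A_i(\ell)$ for $\ell\circ\pi$. Given $q\in K'$, choose a preimage $(B_i(q))$ in the section. Then

$$\ell(q)=\sum_i\langle A_i(\ell),B_i(q)\rangle. \tag{14}$$

Both choices can be made semialgebraic, hence Borel.

Let $k=n-7$. For $u=(x,y)\in\mathcal U$, put $\tilde u=(1,x,y)\in\mathbb R^n$. For $v=(a,z)\in\mathcal V$, let $\Theta_v$ be the $6\times n$ matrix $(-z,\ a,\ I)$. Then

$$\Theta_v\tilde u=t(u,v),\qquad \|\Theta_v\|\le Cn,\qquad |\tilde u|^2\le n.$$

For $K=P_{n,2d}$, let $p_v(X)=M(\Theta_vX)|X|^{2d-4}$. Let $\ell_u$ be $|\tilde u|^4$ times the evaluation at $\tilde u/|\tilde u|$.

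For $K=W_n$, extend (2) to the Hermitian form

$$\tilde M(\xi,\chi)=2\sum|\xi_i\chi_i|^2+\sum|\xi_i\chi_{i+1}|^2-\Big|\sum\xi_i\chi_i\Big|^2 .$$

It is nonnegative, since it is at least the value of $M$ at the vector of absolute values. Let $p_v(X,X')=\tilde M(\Theta_v'X,\Theta_v''X')$, where $\Theta'_v$ and $\Theta''_v$ are the first and last three rows of $\Theta_v$. Let $\ell_u$ be $|\tilde u|^4$ times the evaluation at $X=X'=\tilde u/|\tilde u|$.

In both cases $p_v\in K$, and

$$\ell_u\big(p_v+\varepsilon\|p_v\|\big)=M(t(u,v))+\varepsilon\|p_v\|\,|\tilde u|^4 .$$

By (1) and (14), the hypothesis (5) holds with $\eta=Cn^6\varepsilon$. Theorem K gives

$$sb^5\ge(n^C\varepsilon)^{-(n-57)/4}.$$

This implies the stated bound, which is trivial when $n^C\varepsilon>1$.

For the second assertion, apply (14) to the cone containing $-K^p$. Now the $\ell_u$ are points of the cone and the $p_v+\varepsilon\|p_v\|$ are nonnegative functionals on it. The resulting kernel is the same. —

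## 5. Cubic Moments and the Upper Bounds

The construction rests on the observation that, locally, semidefinite conditions control everything up to third order. This parallels the theorem of Fefferman and Phong [14] that a nonnegative function with bounded fourth derivatives is a sum of squares of functions with bounded second derivatives. We do not use that theorem.

Let $k=n-1$. Let $\mathcal Q$ be the cone of polynomials

$$\sigma_0+(1-|t|^2)\sigma_1$$

on $\mathbb R^k$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2d$ and $2d-2$. This cone is closed, because the integral over the unit ball bounds both Gram matrices.

Let $\ell$ be a linear functional nonnegative on $\mathcal Q$. By induction, $0\le\ell(t^{2\gamma})\le\ell(1)$ for $|\gamma|\le d$. The Cauchy–Schwarz inequality then gives

$$|\ell(t^\gamma)|\le\ell(1)\qquad(|\gamma|\le2d). \tag{15}$$

**LEMMA 3:** *If $\ell$ is nonnegative on $\mathcal Q$ and $\ell(1)=1$, there is a random vector $X$ with $|X|\le C(k)$ such that $\ell(f)=\mathbb Ef(X)$ for all polynomials $f$ of degree at most three.*

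**PROOF:** Put $\bar t=\ell(t)$ and $h=t-\bar t$, so that $|\bar t|\le1$. Rotate the coordinates so that the matrix $\ell(hh^T)$ is diagonal, with entries $s_i^2$ and $1\ge s_1\ge\dots\ge s_k\ge0$. Multiply the identity

$$4-|h|^2=2(1-|t|^2)+2(1-|\bar t|^2)+|t+\bar t|^2$$

by $h_j^2$ and apply $\ell$. This gives $\ell(h_i^2h_j^2)\le4s_j^2$, and therefore

$$|\ell(h_ih_jh_l)|\le2s_js_l .$$

A coordinate with $s_l=0$ thus contributes to no centered moment of order at most three. We take $X_l=\bar t_l$ for such coordinates and omit them from now on. If none remain, the proof is complete.

Let $D=\operatorname{diag}(s_i)$, and let $\tau$ be the tensor of third moments of $D^{-1}h$ under $\ell$. For $i\le j\le l$ we have $|\tau_{ijl}|\le2/s_i$. By polarization, the symmetrization of $e_i\otimes e_j\otimes e_l$ is a bounded combination of at most eight cubes of unit vectors $v$ in the span of $e_i,e_j,e_l$. These vectors satisfy $|Dv|\le s_i$. Hence

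$$\tau=\sum_{r=1}^Nc_rv_r^{\otimes3},\qquad 1\le N\le8k^3,\qquad |v_r|=1,\qquad |c_r|\,|Dv_r|\le C .$$

For each real $\kappa$, there is a random variable with mean $0$, variance $1$ and third moment $\kappa$, supported on the two roots of $z^2-\kappa z-1$. It is bounded by $1+|\kappa|$. Let $Z_r$ be such a variable for $\kappa=2Nc_r$.

Define a random vector $Y$ as a mixture:

- For each $r$, with probability $1/(2N)$, let $Y=Z_rv_r$.
- With probability $1/2$, let $Y=\big(2I-N^{-1}\sum v_rv_r^T\big)^{1/2}\sigma$, where $\sigma$ is a uniformly random sign vector.

Then $Y$ has mean $0$, covariance $I$ and third moments $\tau$, and $|DY|\le C(k)$. Take $X=\bar t+DY$. —

**PROOF OF THEOREM U:** Let $0<\rho\le1$. In each of the $n$ hyperplanes $u_i=1$, cover the cube $[-1,1]^{n-1}$ by $C(n)\rho^{-(n-1)}$ balls of radius $\rho$ with centers in the cube. For a form $p$ and such a ball, with center $x_0$, let $F(t)$ be the value of $p$ at the point $x_0+\rho t$ of the hyperplane.

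Let $K'$ consist of the forms for which $F\in\mathcal Q$ on every ball. Then $K'\subseteq P_{n,2d}$. The cone $K'$ is described by two Gram matrices per ball, each of order at most $\binom{n+d-1}{d}$, subject to linear equations. These matrices determine $p$ linearly.

Let $p\in P_{n,2d}$ with $\|p\|=1$. Each $F$ is nonnegative on all of $\mathbb R^k$, and its coefficients of degree four or more have absolute value at most $C(n,d)\rho^4$. If $\ell$ is nonnegative on $\mathcal Q$ and $\ell(1)=1$, then Lemma 3 and (15) give

$$\ell(F)\ge\mathbb EF(X)-C_1\rho^4\ge-C_1\rho^4,$$

with $C_1=C_1(n,d)\ge1$. If $\ell(1)=0$, then $\ell=0$ by (15). Since $\mathcal Q$ is closed, $F+C_1\rho^4\in\mathcal Q$.

Choose $C_1\rho^4=\varepsilon$. On each hyperplane, $|u|^{2d}-1$ is a sum of squares. Therefore $p+\varepsilon|u|^{2d}\in K'$, which proves (1). —

**PROOF OF THEOREM E:** If $\varepsilon\le n^{-2C}$, with $C$ from Theorem L, then

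$$(sb)^5\ge sb^5\ge\varepsilon^{-(n-60)/8}.$$

This gives the lower bound.

The upper bound is the usual net construction. Along a geodesic of $S$, Bernstein's inequality bounds the second derivative of $p$ by $C(d)\|p\|$. The first derivative vanishes at an extremum. Hence there is a net of at most $(C(d)/\sqrt\varepsilon)^{4n}$ points $u_i$ on which every $p$ comes within $\varepsilon\|p\|/4$ of both its maximum and its minimum. For $W_n$ the constants are absolute.

Let $K'$ consist of those $p$ for which some $\tau$ satisfies

$$\varepsilon\tau/2\le p(u_i)\le\tau\qquad\text{for all }i .$$

For such $p$ we have $\|p\|\le2\tau$, and so $\min p\ge\varepsilon\tau/2-\varepsilon\|p\|/4\ge0$. Conversely, if $p\in K$, then $p+\varepsilon\|p\|$ satisfies the inequalities with $\tau=2\|p\|$.

The slacks of these inequalities determine $p$ and $\tau$ linearly. Thus $K'$ is an $\varepsilon$-approximation of size $(s,1)$ with $\log s\le C(d)\,n\log(1/\varepsilon)$. —
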